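# Multi-linear Representations of Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor autoregressive model of Li and Xiao (2021) is a vector autoregression whose coefficient matrix is a sum of a few Kronecker products. We ask whether this restricts the dynamics of a series or only the coordinates in which it is recorded. For matrix-valued series with two terms, it essentially restricts only the coordinates. Every real VAR(1) model of dimension $d_1d_2$ with distinct characteristic roots becomes a two-term matrix autoregression after a real change of basis. For tensors of a fixed order $K$, the number of terms needed is $d_1\cdots d_K/(d_1^2+\cdots+d_K^2)$, up to a relative error $O(1/\max_k d_k)$ and a bounded additive error. For $K=3$ the whole error is bounded. We obtain corresponding bounds for the characteristic roots of models with several lags. As a consequence, two-term matrix dynamics for latent factors cannot be tested when the loadings and the innovation covariance are unrestricted.

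## 1 Introduction

Observations recorded over time are often classified in several ways, such as portfolios by size and profitability, or trips by origin, destination and hour. The tensor autoregressive model (TenAR) of Li and Xiao (2021) assigns a coefficient matrix to each classification and adds up $R$ such multi-linear terms. It extends the models of Hoff (2015) and Chen, Xiao and Yang (2021). Its assumption concerns both the propagation of shocks and the coordinates that make up the array. These two parts need to be separated when the coordinates are not given, as with latent factors. We therefore ask how many terms are needed to write a vector autoregression (VAR) as a TenAR model when the coordinates may be chosen freely.

Earlier work on the number of terms keeps the coordinates fixed. A general matrix of order $d_1d_2$ then requires $\min(d_1^2,d_2^2)$ Kronecker products (Van Loan and Pitsianis, 1993). Bauer and Kidik (2026) study such representations for global VAR models. With free coordinates, the companion form reduces the number to at most $\min(d_1,d_2)+2$.

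Our question is a structured inverse eigenvalue problem (Friedland, 1977; Chu and Golub, 2002). Mackey, Mackey and Petrovic (1999) asked the same question for Toeplitz matrices. Cotler, Penington and Ranard (2019) studied when a quantum Hamiltonian is local in some tensor factorization. The closest techniques come from pole placement. Wang (1992) proved that real static output feedback can assign all poles of a generic system if the gain has more entries than the system has states. Helton, Rosenthal and Wang (1997) treated a generic complex matrix perturbed within a linear space. These theorems do not apply directly here, because the unperturbed matrix must itself consist of a few Kronecker products. We know of no earlier solution for sums of Kronecker products.

In this paper we show that the answer for matrices is exactly two, whatever the dimensions. For tensors, we show that the lower bound from counting parameters is asymptotically attained, including its leading constant. The representations are exact and real, and they cover every characteristic polynomial.

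Section 2 formulates the problem and Section 3 gives the main results. Section 4 discusses their statistical meaning, and Section 5 concludes. The proofs are in the Appendix.

## 2 Tensor Autoregressive Models in Unknown Coordinates

### 2.1 Models and notations

Fix $K\ge2$ and dimensions $2\le d_1\le\cdots\le d_K$. Put

$$
d=\prod_{k=1}^K d_k,\qquad s=\sum_{k=1}^K(d_k^2-1),\qquad s_0=\sum_{k=1}^K d_k(d_k-1).
$$

Let $\mathcal K_R$ be the set of matrices

$$
\sum_{r=1}^R A_K^{(r)}\otimes\cdots\otimes A_1^{(r)},\qquad A_k^{(r)}\in\mathbb R^{d_k\times d_k}.
$$

Each term has $s+1$ free parameters. With $x_t=\operatorname{vec}(\mathcal X_t)$, the TenAR($p$) model with K-ranks $\mathbf R=(R_1,\dots,R_p)$ is

$$
x_t=\Phi_1x_{t-1}+\cdots+\Phi_px_{t-p}+\varepsilon_t,\qquad \Phi_i\in\mathcal K_{R_i}.
$$

As in the least squares theory of Li and Xiao (2021), the innovation covariance $\Sigma$ is any positive definite matrix.

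Let $\mathcal P(\mathbf R)$ be the set of characteristic polynomials

$$
\det(\lambda^pI-\lambda^{p-1}\Phi_1-\cdots-\Phi_p)
$$

of these models. Their roots give the decay rates and frequencies of the impulse responses. The set $\mathcal P(\mathbf R)$ is semialgebraic, and its dimension is the largest rank of the Jacobian of this parametrization.

### 2.2 Change of coordinates

If $x_t$ follows a VAR(1) model with parameters $(\Phi,\Sigma)$, then $Sx_t$ follows one with parameters $(S\Phi S^{-1},S\Sigma S')$. The series therefore has an $R$-term representation in some coordinates exactly when $\Phi$ is similar to a member of $\mathcal K_R$.

A matrix is *nonderogatory* if each of its complex eigenvalues has a one-dimensional eigenspace. This includes all matrices with distinct eigenvalues and all companion matrices. Two real nonderogatory matrices with the same characteristic polynomial are similar over $\mathbb R$.

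**Definition 1.** Let $R^*=R^*(d_1,\dots,d_K)$ be the smallest $R$ such that every real nonderogatory $d\times d$ matrix is similar to a member of $\mathcal K_R$.

Since $\mathcal K_R$ is a cone, restricting attention to causal models would not change $R^*$. A parameter count gives the following necessary condition.

**Proposition 1.** *If $R_+=R_1+\cdots+R_p\ge2$, then*

$$
\dim\mathcal P(\mathbf R)\le R_+(s+1)-s.
$$

*If $R<(d+s)/(s+1)$, then Lebesgue almost every $d\times d$ matrix is similar to no member of $\mathcal K_R$. In particular, $R^*\ge2$.*

## 3 Determining the Number of Terms

### 3.1 Two-term representations

**Theorem 1.** *Assume that $K=2$, or that $d_K>d_1\cdots d_{K-1}$. Then $R^*=2$. In particular, for every real nonderogatory matrix $\Phi$ of order $d_1d_2$, there are real matrices such that*

$$
S\Phi S^{-1}=A_2^{(1)}\otimes A_1^{(1)}+A_2^{(2)}\otimes A_1^{(2)}.
$$

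The roots of a one-term matrix model are products of two sets of eigenvalues, so they have only $d_1+d_2-1$ degrees of freedom. By Theorem 1, a second term removes every constraint on them other than symmetry under complex conjugation.

### 3.2 Multi-term TenAR(1) model

For $K\ge3$, let $C_K=4(2K-4)^{K-1}+K(K+2)$, so that $C_3=31$.

**Theorem 2.** *For $K\ge3$ and all dimensions,*

$$
\frac{d+s}{s+1}\ \le\ R^*\ \le\ \min\left\{\left\lfloor\frac d{s_0}\right\rfloor+C_K,\ \left\lceil\frac d{d_K^2}\right\rceil+3\right\}.
$$

We have $s+1\le\sum_kd_k^2\le\{1+K/(d_K-1)\}s_0$. When $K=3$ we also have $d/\sum_kd_k^2\le d_3$. These inequalities give the sharp asymptotics.

**Corollary 1.** *With constants depending only on $K$,*

$$
R^*=\{1+O(1/d_K)\}\frac{d_1\cdots d_K}{d_1^2+\cdots+d_K^2}+O(1).
$$

*For $K=3$, uniformly over all dimensions,*

$$
R^*=\frac{d_1d_2d_3}{d_1^2+d_2^2+d_3^2}+O(1).
$$

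For an $n\times n\times n$ series, $n/3+O(1)$ terms are thus necessary and sufficient. In fixed coordinates, a general VAR needs at least $n^4/3$ terms.

The bound $\lceil d/d_K^2\rceil+3$ comes from a linear system in which only the largest mode carries unknowns. To attain the leading constant, all $K$ factors of a term must carry unknowns at once. We do this by assigning the equations to the modes in proportion to their numbers of unknowns, and then merging $K$ terms into one.

### 3.3 Multi-term TenAR($p$) model

The same construction covers several lags, as well as K-ranks below the threshold.

**Theorem 3.** *Assume that $K\ge3$ and $R_i\ge C_K$ for $1\le i\le p$. Then*

$$
\sum_{i=1}^p\min\{d,(R_i-C_K)s_0\}\ \le\ \dim\mathcal P(\mathbf R)\ \le\ \min\{pd,\ R_+(s+1)-s\}.
$$

*If every $R_i\ge\lfloor d/s_0\rfloor+C_K$, then $\mathcal P(\mathbf R)$ contains every real monic polynomial of degree $pd$.*

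For large tensors with many terms, nearly all the parameters are therefore reflected in the characteristic roots, until the roots become unrestricted.

## 4 Model Interpretations

Consider the factor model

$$
y_t=\Lambda x_t+u_t,\qquad x_t=\Phi x_{t-1}+\varepsilon_t. \tag{1}
$$

Here $x_t\in\mathbb R^d$ is causal and stationary, $u_t$ is an independent white noise, and $\Lambda$ is an unrestricted matrix of rank $d$. One might try to make this model more parsimonious by giving the factors TenAR dynamics.

**Corollary 2.**

1. *If $R\ge R^*$, every process (1) with nonderogatory $\Phi$ has a representation of the same form with $\Phi\in\mathcal K_R$. No test of the hypothesis $\Phi\in\mathcal K_R$ has power above its level against such a process, at any sample size. For matrix-valued factors this holds with $R=2$.*
2. *If $R<(d+s)/(s+1)$, then for almost every causal $\Phi$, no model (1) with transition matrix in $\mathcal K_R$ has the same autocovariances.*

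The table evaluates the bounds at three formats used by Li and Xiao (2021). Its middle column is the counting bound $\lceil d^2/(s+1)\rceil$.

| Format | Terms needed in fixed coordinates | $R^*$ |
|---|---|---|
| $2\times4\times4$ (portfolios) | at least 31 | between 2 and 5 |
| $4\times4\times7$ (taxi traffic) | at least 159 | between 3 and 6 |
| $5\times5\times5$ (simulations) | at least 215 | between 3 and 8 |

**Remark 1.** A separable innovation covariance changes the answer. It can be reduced to the identity by a Kronecker change of basis, which preserves $\mathcal K_R$. The pairs $(\Phi,\Sigma)$ obtainable in arbitrary coordinates then have dimension at most $d^2+R(s+1)$. Covering a set of positive measure requires $R(s+1)\ge d(d+1)/2$.

Likewise, representing all coefficient matrices of a generic VAR($p$) in one basis requires $R_+(s+1)\ge(p-1)d^2$. For $p\ge2$, Theorem 3 concerns only the roots.

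## 5 Conclusion

Apart from derogatory transition matrices, two-term matrix autoregressions have the same dynamics as unrestricted VAR(1) models. For tensors, the corresponding number of terms is asymptotically $d/\sum_kd_k^2$.

Several questions remain. We have not determined $R^*$ exactly for general $K\ge3$, and we have not treated derogatory matrices. The proofs give no bound on the condition number of the change of basis. It is also natural to ask whether, below the threshold, the roots of a generic TenAR model determine its tensor coordinates.

## Appendix A. Proof of the Theorems

We repeatedly use the fact that a nonzero complex polynomial does not vanish at all real points. Real parameters can therefore be chosen outside any finite union of proper complex algebraic subsets. Coordinate vectors are numbered $e_0,e_1,\dots$, and $\mathbf 1$ is a vector of ones.

### A.1 Proof of Proposition 1

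The $R_+$ nonzero terms range over a manifold of dimension $R_+(s+1)$. Conjugating all of them by $S_K\otimes\cdots\otimes S_1$ preserves the characteristic polynomial.

Suppose that an infinitesimal conjugation $(X_1,\dots,X_K)$ fixes a generic term $A_K\otimes\cdots\otimes A_1$. Then each commutator $[X_k,A_k]$ is proportional to $A_k$, and taking traces shows that it is zero. A matrix commuting with two generic matrices is scalar. For $R_+\ge2$, the generic orbits therefore have dimension $s$, which proves the dimension bound.

For $p=R=1$, the eigenvalues are products of the eigenvalues of the factors. Hence $\dim\mathcal P(1)\le1+\sum_k(d_k-1)<d$.

It follows that $\mathcal P(R)$ is a null set whenever $R<(d+s)/(s+1)$. The map from a matrix to its characteristic polynomial is a submersion almost everywhere, so the preimage of this set is also null. ∎

### A.2 Proof of Theorem 1

We linearize at a point where a determinant vanishes identically. This is the dependent compensator method of Wang (1992); see also Rosenthal, Schumacher and Willems (1995). The following lemma states the form we need. The rest of the proof constructs a suitable point within the Kronecker family.

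**Lemma 1.** *Let $G_\theta(\lambda)$ be a real $m\times m$ matrix polynomial of degree at most $n$, depending smoothly on a parameter vector $\theta$. Assume:*

- *(a) $G_0(\lambda)e_0\equiv0$.*
- *(b) $G_0(\lambda)$ has rank $m-1$ for every $\lambda\in\mathbb C$, and so does its coefficient of $\lambda^n$.*
- *(c) The derivative of $\theta\mapsto G_\theta(\lambda)e_0$ at zero maps onto the vector polynomials of degree at most $n$.*

*Then for every real polynomial $\chi$ of degree at most $mn$ and all small $\epsilon$, there is $\theta=O(\epsilon)$ with $\det G_\theta=\epsilon\chi$.*

*Proof.* Write $G_0=[0,N]$. By (a) and (c), the derivative of $\theta\mapsto\det G_\theta$ has the same image as $w\mapsto\det[w,N]$, where $w$ ranges over vector polynomials of degree at most $n$.

If $\det[w,N]\equiv0$, then $w=Nc$ for a rational vector $c(\lambda)$. By (b), $c$ has no finite poles and is bounded at infinity, so it is constant. The kernel has dimension $m-1$, and the image has dimension

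$$
m(n+1)-(m-1)=mn+1.
$$

The derivative is therefore onto, and the implicit function theorem applies. ∎

**Reduction to Lemma 1.** Put $m=d_K$ and $n=d/m$. Given $B\in\mathbb R^{n\times n}$ and $u,v\in\mathbb R^n$, define polynomials $a$ and $b$ by

$$
a(x)=\det(xI-B),\qquad b(x)/a(x)=v'(xI-B)^{-1}u.
$$

For $m\times m$ matrices $H$ and $P$, let

$$
G(\lambda)=H\,a(\lambda P)+b(\lambda P). \tag{2}
$$

When $H$ and $P$ are invertible, let

$$
\Phi=P^{-1}\otimes B-(HP)^{-1}\otimes uv'. \tag{3}
$$

With $Z=\lambda P\otimes I-I\otimes B$, we have

$$
(P\otimes I)(\lambda I-\Phi)=Z+H^{-1}\otimes uv'.
$$

Also $\det Z=\det a(\lambda P)$ and $(I\otimes v')Z^{-1}(I\otimes u)=b(\lambda P)a(\lambda P)^{-1}$. Taking a Schur complement gives

$$
\det G(\lambda)=\det H\,(\det P)^n\det(\lambda I-\Phi).
$$

It also shows that $G(\lambda)$ and $\lambda I-\Phi$ have the same nullity whenever $a(\lambda P)$ is invertible.

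Suppose that a family of the form (2) satisfies Lemma 1, with $a$ fixed and $a(0)\ne0$. Let $\chi$ be the characteristic polynomial of the target matrix. After rescaling the target, we may assume that $a(\lambda P)$ is invertible at $\theta=0$ for every root $\lambda$ of $\chi$.

Solve $\det G_\theta=\epsilon\chi$ with $\epsilon\ne0$ small. The leading coefficient is $\det H(\det P)^n=\epsilon$, so (3) is defined and has characteristic polynomial $\chi$. At each root, $a(\lambda P)$ remains invertible and $G_\theta(\lambda)$ has rank at least $m-1$. Thus (3) is nonderogatory and is similar to the target.

It remains to construct the family, with $B$ and $uv'$ each a single Kronecker product over the first $K-1$ modes.

**Case 1: $m>n$.** Let $B$ be a Kronecker product of diagonal matrices, with $n$ distinct negative diagonal entries. Let $u=v=\mathbf 1$. Then $b$ is the derivative of $a$, the two polynomials are coprime, and all coefficients $a_0,\dots,a_n$ of $a$ are positive. Newton's inequalities give $l\,a_l^2>(l+1)a_{l-1}a_{l+1}$ for $1\le l<n$. The ratios of coefficients $\mu_l=b_l/a_l$ therefore satisfy

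$$
\mu_0>\mu_1>\cdots>\mu_n=0.
$$

Let $E$ be the space of complex polynomials in $t$ of degree at most $n$. Define $M:E\to E$ by $Mt^l=\mu_lt^l$, so that $M\{a(\lambda t)\}=b(\lambda t)$. For $\lambda\ne0$ and $f\in E$, put

$$
h_{\lambda,f}(t)=b(\lambda t)f(t)-a(\lambda t)(Mf)(t).
$$

Adding a multiple of $a(\lambda t)$ to $f$ does not change $h_{\lambda,f}$. Up to scale, the nonzero $h_{\lambda,f}$ thus form an algebraic family of dimension at most $1+(n-1)=n$. Each has finitely many monic divisors. Since $m>n$, there is a real monic polynomial $\pi$ of degree $m$, with $\pi(0)\ne0$, that divides none of them.

Identify $\mathbb C^m$ with $\mathbb C[t]/(\pi)$ through $e_l=t^l$, and let $P$ be multiplication by $t$. Consider matrices $H$ that equal $-M$ on $E$. For all of them,

$$
G(\lambda)e_0=-M\{a(\lambda t)\}+b(\lambda t)=0,
$$

which is (a). An unrestricted variation $\dot H$ changes this column by $\sum_{l=0}^na_l\lambda^l\dot He_l$, which gives (c).

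For (b), suppose that $G(\lambda)w=0$ for some $\lambda\ne0$ and some nonconstant $w\in\mathbb C[t]/(\pi)$. Put $f=a(\lambda t)w$.

- If $f\in E$, then $b(\lambda t)w=Mf$, so $\pi$ divides $h_{\lambda,f}$. Hence $h_{\lambda,f}=0$. Coprimality gives $f=c\,a(\lambda t)$ for a constant $c$. Both $a(\lambda t)$ and $b(\lambda t)$ then annihilate $w-c$ modulo $\pi$. Bézout's identity gives $w=c$, a contradiction.
- If $f\notin E$, the equation $Hf=-b(\lambda t)w$ imposes $m$ independent affine conditions on the free entries of $H$. These conditions are unchanged when $w$ is rescaled or a constant is added to it. The pairs $(\lambda,w)$ therefore contribute only $1+(m-2)=m-1$ dimensions. All such $H$ lie in a proper algebraic subset.

Choose a real $H$ outside this subset, such that the map it induces on $\mathbb C^m/E$ has neither $0$ nor $-\mu_0$ as an eigenvalue. Then $G(\lambda)$ has rank $m-1$ for $\lambda\ne0$. Because the $\mu_l$ are distinct, so do $G(0)=a_0(H+\mu_0I)$ and the leading coefficient $HP^n$. This proves (b).

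**Case 2: $K=2$ and $m=n$.** Now $B,u,v$ are unrestricted. The companion realization supplies any monic $a$ of degree $n$ and any $b$ of smaller degree. Take

$$
a(x)=n+x+x^2+\cdots+x^n,\qquad b(x)=\sum_{l=1}^{n-1}l\,x^l,
$$

together with $H=-\operatorname{diag}(0,1,\dots,n-1)$ and $Pe_j=e_{j+1\bmod n}$. Since

$$
a(\lambda P)e_0=(n+\lambda^n)e_0+\sum_{l=1}^{n-1}\lambda^le_l,
$$

condition (a) holds.

For (c), write a variation of the first column as $\sum_lw_l\lambda^l$. Varying $H$ produces all such polynomials with $w_0=nw_n$. Varying the constant coefficient of $b$ produces $w_0-nw_n=e_0$. For $1\le j<n$, varying $P$ in the direction $P^{j+1}$ produces $w_0=0$ and $w_n=-nj\,e_j$. Together these span the whole space.

For (b), we have $G(0)=nH$, and the leading coefficient is $H$. Both have rank $n-1$. For $\lambda\ne0$, put $z=\lambda^n$. The entries of $G$ satisfy

$$
\lambda^{l-j}G_{jl}=
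\begin{cases}
-l,&j>l,\\
-l(n+z),&j=l,\\
(n-l)z,&j<l.
\end{cases}
$$

Write a left null vector as $(\eta_j\lambda^{-j})_j$, and put $\sigma_l=\eta_0+\cdots+\eta_l$. Its equations become

$$
l\,\sigma_{n-1}+l(n+z-1)\sigma_l=n(z+l)\sigma_{l-1},\qquad 1\le l<n. \tag{4}
$$

If $z\notin\{-1,\dots,-(n-1)\}$, then $\sigma_{n-1}$ determines the solution.

Suppose that $z=-l_0$ with $1\le l_0<n$. If $\sigma_{n-1}=1$, solving (4) downward gives $\sigma_l>0$ for all $l\ge l_0$. At $l=l_0$, the left side of (4) is then positive while the right side is zero. Hence $\sigma_{n-1}=0$, and $\sigma_l=0$ for all $l\ge l_0$. The solution is now determined by $\sigma_{l_0-1}$.

The nullity is thus at most one for every $\lambda$, and it equals one by (a). This proves (b) and the bound $R^*\le2$. Proposition 1 gives equality. ∎

### A.3 Proof of Theorems 2 and 3

The lower bound in Theorem 2 and the upper bound in Theorem 3 follow from Proposition 1. For the other bounds, we first build a linear family whose characteristic polynomial is arbitrary. We then realize this family, in the limit, with few terms.

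**The linear family.** Index $\mathbb R^d$ by the grid $\mathcal I=\prod_k\{0,\dots,d_k-1\}$. A *$k$-slice* consists of the indices with a given $k$th coordinate. A *box* is a Cartesian product of subsets of the coordinate ranges.

Let $(k,j)$ label the index with $k$th coordinate $j$ and all other coordinates zero. We use two sets of such labelled indices, called *pivots*:

$$
\mathcal J_1=\{(K,j):0\le j<d_K\},\qquad
\mathcal J_2=\{(k,j):1\le k\le K,\ 1\le j<d_k\}.
$$

Let $\mathcal J$ be either set, and let $\mathcal N=\mathcal I\setminus\mathcal J$.

Fix positive numbers $\tau_k[j]$ such that the $d$ products $\prod_k\tau_k[i_k]$ are distinct. Put $t_k^{(r)}[j]=\tau_k[j]^r$. For $1\le r\le q$, let $F_k^{(r)}$ be a $d_k\times d_k$ matrix whose $j$th column is free if the label $(k,j)$ belongs to $\mathcal J$, and zero otherwise. Define a matrix $F$ by

$$
F_{i\nu}=\sum_{r=1}^qF_k^{(r)}[i_k,j]\prod_{l\ne k}t_l^{(r)}[i_l],
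\qquad i\in\mathcal N,\quad \nu=(k,j)\in\mathcal J. \tag{5}
$$

By Vandermonde interpolation, column $(k,j)$ of $F$ can take arbitrary values on any set with at most $q$ points in each $k$-slice. Different columns have separate parameters.

For a tensor $\alpha$ on $\mathcal I$ and vectors $\beta,g$ on $\mathcal J$, list the pivots first and put

$$
\Psi=\begin{pmatrix}\operatorname{diag}(\beta)&\mathbf 1\mathbf 1'\\0&\operatorname{diag}(\alpha_{\mathcal N})\end{pmatrix},
\qquad
L(g,F)=\begin{pmatrix}\mathbf 1g'&0\\F&0\end{pmatrix}.
$$

Let $\chi_0$ be the characteristic polynomial of $\Psi$. A Schur complement and the rank-one determinant formula give

$$
\det\{\lambda I-\Psi-L(g,F)\}=\chi_0(\lambda)-\varphi_{g,F}(\lambda), \tag{6}
$$

where

$$
\frac{\varphi_{g,F}(\lambda)}{\chi_0(\lambda)}
=\sum_{\nu\in\mathcal J}\frac1{\lambda-\beta_\nu}\left(g_\nu+\sum_{i\in\mathcal N}\frac{F_{i\nu}}{\lambda-\alpha_i}\right).
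$$

In particular, $\varphi_{g,F}$ is linear in $(g,F)$. We assign it through its residues, as in modal control (Mayne and Murdoch, 1970).

**Lemma 2.** *Suppose that a coloring $c:\mathcal I\to\mathcal J$ has the following properties.*

- *(a) Each color $(k,j)$ occurs at most $q$ times in every $k$-slice.*
- *(b) For some distinct complex numbers $\beta^0_\nu$, the tensor $(\beta^0_{c(i)})_{i\in\mathcal I}$ is a sum of at most $\kappa$ complex rank-one tensors.*

*Let $\chi$ be a real monic polynomial of degree $d$. Then one can choose a real tensor $\alpha$ of CP rank at most $\kappa$ and a real vector $\beta$ such that $(g,F)\mapsto\varphi_{g,F}$ maps onto the real polynomials of degree less than $d$. They can also be chosen so that every $\Psi+L(g,F)$ with characteristic polynomial $\chi$ is nonderogatory.*

*Proof.* Suppose that all $\alpha_i$ and $\beta_\nu$ are distinct. Then $\varphi_{g,F}/\chi_0$ is determined by its $d$ residues. For any $F$, the residues at the $\beta_\nu$ can be set through $g$. The residue at $\alpha_i$ is a nonzero multiple of

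$$
\sum_{\nu}F_{i\nu}\prod_{\nu'\ne\nu}(\alpha_i-\beta_{\nu'}),\qquad i\in\mathcal N. \tag{7}
$$

It suffices to show that the linear map (7) is onto.

Write $\alpha$ as a sum of $\kappa$ rank-one tensors. The matrix of (7) is polynomial in their factors and in $\beta$. Evaluate it at the complex point $\beta=\beta^0$, $\alpha_i=\beta^0_{c(i)}$, which is available by (b). There the $i$th expression in (7) is a nonzero multiple of $F_{i,c(i)}$. By (a) and the interpolation property of (5), these entries can be prescribed arbitrarily. Some minor of order $|\mathcal N|$ is therefore a nonzero polynomial.

Choose real parameters at which this minor is nonzero, all $\alpha_i$ and $\beta_\nu$ are distinct, and none of them is a root of $\chi$. Each requirement excludes only a proper algebraic subset.

Finally, $\Psi+L(g,F)$ differs by a rank-one matrix from a lower triangular matrix with diagonal $(\beta,\alpha_{\mathcal N})$. Its eigenspace at any root of $\chi$ thus has dimension at most one. ∎

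**The bound $R^*\le\lceil d/d_K^2\rceil+3$.** Use $\mathcal J_1$ and $q=\lceil d/d_K^2\rceil$. Give $i$ the color $(K,j)$, where $j$ is the lexicographic position of $(i_1,\dots,i_{K-1})$ modulo $d_K$. Take $\beta^0_{(K,j)}=\exp(2\pi\mathrm i j/d_K)$. Lexicographic position is a sum of functions of the separate coordinates, so Lemma 2 applies with $\kappa=1$.

Let $\mathbf 1_{\mathcal J}$ be the indicator vector of the pivots. Outside the block $\mathcal J\times\mathcal J$, the matrix $\Psi+L(g,F)$ equals

$$
\operatorname{diag}(\alpha)+\mathbf 1_{\mathcal J}\mathbf 1'
+\sum_{r=1}^qF_K^{(r)}\otimes t_{K-1}^{(r)}e_0'\otimes\cdots\otimes t_1^{(r)}e_0'.
$$

This has $q+2$ terms. Any correction supported on $\mathcal J_1\times\mathcal J_1$ is one further term. The bound follows from (6) and Lemma 2.

**Dividing the equations among the modes.** From now on, use $\mathcal J_2$ and put $\kappa=(2K-4)^{K-1}$.

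**Lemma 3.** *Let $K\ge3$, and let $w_1,\dots,w_K$ be positive with sum one. The grid can be partitioned into at most $\kappa$ boxes, each assigned to a mode, so that every $k$-slice contains at most $w_kd/d_k+\kappa d_k$ points assigned to mode $k$.*

*Proof.* Put $\gamma_l=w_l/(w_1+\cdots+w_l)$. Begin by assigning the whole grid to mode 1. For $l=2,\dots,K$, treat every current box as follows.

If the box is assigned to mode $k<l$, write it as $Q_k\times Q_l\times Q'$, where $Q'$ involves the other $K-2$ coordinates. Let $Z$ consist of the first $\lceil\gamma_l|Q'|\rceil$ points of $Q'$ in lexicographic order. Reassign $Q_k\times Q_l\times Z$ to mode $l$.

Both $Z$ and $Q'\setminus Z$ are disjoint unions of at most $K-2$ boxes. The total number of boxes therefore never exceeds $\kappa$.

In an $l$-slice, rounding adds at most $|Q_k|\le d_l$ points per box. That slice thus receives at most $\gamma_ld/d_l+\kappa d_l$ points. For $k<l$, the number of points assigned to $k$ in any $k$-slice is multiplied by at most $1-\gamma_l$. The identity $\gamma_k\prod_{l>k}(1-\gamma_l)=w_k$ completes the proof. ∎

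Apply Lemma 3 with $w_k=d_k(d_k-1)/s_0$. In a box assigned to mode $k$, order the tuples of the other coordinates lexicographically. Color them cyclically with $(k,1),\dots,(k,d_k-1)$. In a $k$-slice, each of these colors occurs at most

$$
\frac{w_kd/d_k+\kappa d_k}{d_k-1}+\kappa\ \le\ \frac d{s_0}+3\kappa
$$

times. The numbers $\beta^0_{(k,j)}=k\exp\{2\pi\mathrm i j/(d_k-1)\}$ are distinct, and $(\beta^0_{c(i)})$ has rank one on each box. Lemma 2 therefore applies with

$$
q=\lfloor d/s_0\rfloor+3\kappa.
$$

**Merging the modes.** A direct realization of (5) would now use $Kq$ terms. We use instead

$$
T_\delta=\delta\sum_{r=1}^q
\bigl(t_K^{(r)}e_0'+\delta F_K^{(r)}\bigr)\otimes\cdots\otimes
\bigl(t_1^{(r)}e_0'+\delta F_1^{(r)}\bigr).
$$

Expansions of this kind are familiar from border rank (de Silva and Lim, 2008). There the leading term has to be subtracted, which would double the count. Here a change of basis makes the subtraction unnecessary.

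Every entry of $T_\delta$ is divisible by $\delta$. Each $F_k^{(r)}$ has a zero initial column, so the block of $T_\delta$ on $\mathcal N\times\mathcal J$ is exactly $\delta^2F$. For $\delta\ne0$, let $S_\delta=\operatorname{diag}(\delta^2I_{\mathcal J},I_{\mathcal N})$ and define

$$
\Phi_\delta=S_\delta^{-1}\Psi S_\delta+L(g,0)+T_\delta.
$$

Then

$$
S_\delta\Phi_\delta S_\delta^{-1}=\Psi+L(g,F)+\delta W, \tag{8}
$$

where $W$ is polynomial in $\delta$ and in the free parameters.

To count terms, observe that any vector supported on $\mathcal J_2$ is a sum of $K$ Kronecker products. The matrix $S_\delta^{-1}\Psi S_\delta+L(g,0)$ is the sum of two parts.

- The diagonal matrix with entries $(\beta,\alpha_{\mathcal N})$ needs at most $\kappa+K$ terms.
- The matrix $\mathbf 1_{\mathcal J}(g',\delta^{-2}\mathbf 1')$ needs at most $K(K+1)$ terms, because its row vector is constant off $\mathcal J$.

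The number of terms in $\Phi_\delta$ is thus at most

$$
q+\kappa+K(K+2)=\lfloor d/s_0\rfloor+C_K.
$$

At $\delta=0$, the characteristic polynomial of the right side of (8) is an affine function of the free parameters. By Lemma 2, it maps onto the monic polynomials of degree $d$. The implicit function theorem extends a solution for the target $\chi$ to exact solutions for small $\delta\ne0$. The limiting matrix is nonderogatory, and this is an open condition. Hence $\Phi_\delta$ is nonderogatory with characteristic polynomial $\chi$. This proves Theorem 2.

**Several lags and fewer terms.** Give lag $i$ its own parameters $(g^{[i]},F^{[i]})$, and let $T_\delta^{[i]}$ be the corresponding sum. Put

$$
\Phi_i=L(g^{[i]},0)+T_\delta^{[i]},
$$

and add $S_\delta^{-1}\Psi S_\delta$ at lag $p$ only. Conjugate all lags by $S_\delta$. By (6), the characteristic polynomial at $\delta=0$ is

$$
\chi_0(\lambda^p)-\sum_{i=1}^p\lambda^{p-i}\varphi_{g^{[i]},F^{[i]}}(\lambda^p). \tag{9}
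$$

Different lags control different residue classes of exponents modulo $p$. If all $q$ summands are available at each lag, (9) ranges over all monic polynomials of degree $pd$. The implicit function theorem gives the last assertion of Theorem 3.

In general, lag $i$ has room for $q_i=R_i-\kappa-K(K+2)$ summands. If $q_i\ge q$, its linear map in (9) has rank $d$.

Suppose that $q_i<q$. Let $V_r$ be the space of polynomials $\varphi_{g,F}$ generated by $g$ and the $r$th summand of (5). These $q$ spaces span a space of dimension $d$. Choose a basis from their union, assign each basis vector to one space containing it, and keep the $q_i$ spaces that receive the most vectors. Since $d\ge(q-3\kappa)s_0$, their span has dimension at least

$$
\frac{q_id}q\ \ge\ (q_i-3\kappa)s_0=(R_i-C_K)s_0.
$$

The ranks for the different lags add in (9), and the Jacobian has at least this total rank for small $\delta\ne0$. This proves Theorem 3. ∎

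### A.4 Proof of Corollary 2

For part 1, choose $S$ with $S\Phi S^{-1}\in\mathcal K_R$, and replace $(\Lambda,x_t,\varepsilon_t)$ by $(\Lambda S^{-1},Sx_t,S\varepsilon_t)$. The observed process is unchanged, so its law belongs to the null hypothesis.

For part 2, we may assume that $\Phi$ is invertible. With $\Gamma=\operatorname{Cov}(x_t)$, the autocovariance of $y_t$ at lag $h\ge1$ is $\Lambda\Phi^h\Gamma\Lambda'$. At lag one it has rank $d$. Any other representation with the same autocovariances therefore has loadings $\Lambda S^{-1}$ for some invertible $S$. Comparing lags one and two shows that its transition matrix is $S\Phi S^{-1}$. Proposition 1 completes the proof. ∎
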